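# An isoperimetric formula for the minimax risk of intensity estimation in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, with a Hellinger type loss, of the intensity $s$ of a Poisson process on the plane when $\sqrt s$ has bounded variation. The corresponding classes are not compact, and Birgé's risk bound for them requires an additional integrability condition. We show that no such condition is needed and we compute the minimax risk together with its constant. If $\int s=n$ and the total variation of $\sqrt s$ is at most $V$, the risk is
$$\frac{V-2\sqrt{\pi n}+o(V)}{4\sqrt\pi}\,\sqrt{\log (n/V)}\qquad\text{as } n/V\to\infty .$$
It is therefore governed by the deficit in the isoperimetric Sobolev inequality. The constant can be approached without knowing $n$ or $V$, and the same formula holds for density estimation. The proof combines an approximation theorem with a sharp constant for functions of bounded variation and a selection theorem with leading constant close to one.

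## 1. Introduction

Among the applications of model selection given by Birgé [4], one concerns intensities on the unit square whose square root has bounded variation. It is a borderline case, which he handles by adding a second assumption. We ask here what can be achieved under the first assumption alone, and what exactly it costs. The answer has a closed form. Our estimators come from the minimax theorem, so the results describe the statistical limits of the problem and do not provide an algorithm.

### 1.1. The statistical framework

We observe a Poisson process $\boldsymbol X$ on $\mathbb R^2$ with unknown intensity $s\in\mathbb L_1^+$ with respect to Lebesgue measure. Estimators take their values in $\mathbb L_1^+$ and, as in [4], the loss is
$$H^2(s,\hat s)=\tfrac12\big\|\sqrt s-\sqrt{\hat s}\big\|^2,$$
where $\|\cdot\|$ is the norm of $\mathbb L_2=\mathbb L_2(\mathbb R^2)$. We write $\theta=\sqrt s$ and $\mu(A)=\int_As$. The letter $C$ denotes universal constants which may change from line to line, and $C(\varepsilon)$ denotes constants depending only on $\varepsilon$.

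### 1.2. Intensities with square roots of bounded variation

The space $BV$ consists of the functions $f\in\mathbb L_2$ with finite total variation
$$V(f)=\sup\Big\{\int f\operatorname{div}\varphi\ :\ \varphi\in C_c^1(\mathbb R^2;\mathbb R^2),\ |\varphi|\le1\Big\}.$$
The functional form of the isoperimetric inequality (Federer and Fleming [10]) states that
$$V(f)\ge2\sqrt\pi\,\|f\|, \tag{1.1}$$
with equality for multiples of indicators of discs. For $n>0$ and $V\ge2\sqrt{\pi n}$ we set
$$\mathcal S(n,V)=\Big\{s\in\mathbb L_1^+:\int s=n,\ V(\sqrt s)\le V\Big\},\qquad \mathcal R(n,V)=\inf_{\hat s}\sup_{s\in\mathcal S(n,V)}\mathbb E_s\big[H^2(s,\hat s)\big].$$

The class $\mathcal S(n,V)$ is invariant under translations and mass-preserving dilations. It contains infinitely many intensities with disjoint supports, even inside the unit square, so that it is not totally bounded. In Corollary 4 of [4], compactness is restored by assuming that $\sqrt s\in\mathbb L_p([0,1)^2)$ for some $p>2$. The resulting bound depends on the $\mathbb L_p$-norm and degenerates when $p$ tends to $2$.

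### 1.3. Main results

**Theorem 1.** *When $n/V\to\infty$, uniformly with respect to $V\ge2\sqrt{\pi n}$,*
$$\mathcal R(n,V)=\frac{V-2\sqrt{\pi n}+o(V)}{4\sqrt\pi}\sqrt{\log(n/V)}. \tag{1.2}$$

To first order, only the variation in excess of the minimum imposed by (1.1) has a statistical cost. The upper bound follows from a nonasymptotic and adaptive inequality.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is an estimator $\hat s$ with the following property. For every $s$ such that $\sqrt s\in BV$, with $n=\int s$, $V=V(\sqrt s)$ and the convention $0/0=0$,*
$$\mathbb E_s\big[H^2(s,\hat s)\big]\le\frac{(1+\varepsilon)V-2\sqrt{\pi n}}{4\sqrt\pi}\sqrt{\log\Big(e+\frac nV\Big)}+C(\varepsilon)(V+1). \tag{1.3}$$

**Corollary 1.** *(i) The minimax risk over $\{s\in\mathbb L_1^+:V(\sqrt s)\le V\}$ is equivalent to $V\sqrt{\log V}/(4\sqrt\pi)$ when $V\to\infty$.*

*(ii) For $R\ge2\sqrt\pi$, let $\mathcal F(R)$ be the set of probability densities $f$ on $\mathbb R^2$ with $V(\sqrt f)\le R$. For estimators based on $n$ i.i.d. observations,*
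$$\lim_{n\to\infty}\sqrt{\frac n{\log n}}\ \inf_{\hat f}\sup_{f\in\mathcal F(R)}\mathbb E_f\big[H^2(f,\hat f)\big]=\frac{R-2\sqrt\pi}{4\sqrt{2\pi}},$$
*and a single sequence of estimators achieves this limit for all $R$.*

### 1.4. A brief review of earlier work

The basic approximation result for $BV$ is the theorem of Cohen, DeVore, Petrushev and Xu [6], according to which the Haar coefficients belong to weak $\ell_1$. In Gaussian models, rates for bivariate total variation classes were obtained up to logarithmic factors by Hütter and Rigollet [11] and Sadhanala, Wang and Tibshirani [17] on grids, and by del Álamo, Li and Munk [7] for bounded functions in white noise.

For the Hellinger loss, Sart [18] found the optimal rates over Besov balls on the real line without compact support. Baraud and Birgé [3] bounded the risk of $\rho$-estimators over VC-subgraph models, which need not be compact. The order of magnitude of the upper bound in Corollary 1(ii) can be derived by combining [3] with [6], although we have not seen this written down. Both ingredients lose constant factors, and neither detects the isoperimetric deficit.

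Sharp minimax constants are known for bodies described by coordinates, such as ellipsoids (Pinsker [15]) and $\ell_p$-balls (Donoho and Johnstone [8]). The space $BV$ has no unconditional basis, and we know of no earlier sharp constant for a total variation ball in dimension two.

Several of our tools are borrowed:

- The lower bound uses sparse priors in the spirit of [8].
- The decomposition of a function along its level curves is classical, see Ambrosio, Caselles, Masnou and Morel [1].
- The low cost of encoding connected sets of wavelet indices underlies the tree approximation of Cohen, Dahmen, Daubechies and DeVore [5].
- The idea that the observed points indicate which coefficients matter appears in Reynaud-Bouret and Rivoirard [16]. Thinning is used as in [4].
- Bounding a time-averaged risk by an information is the method of Yang and Barron [19]. The Poisson information identity that we need goes back to Kabanov [12], see also Atar and Weissman [2].

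### 1.5. An overview of the paper

The constant in (1.2) has a simple heuristic explanation. By (1.1), a local detail of $\theta$ with variation $v$ has squared norm at most $v^2/(4\pi)$. This is the cost of ignoring it, while the cost of locating it is about $\log(n/V)$. The smaller of the two is at most $v\sqrt{\log(n/V)}/(2\sqrt\pi)$, and the variations of the details add up to at most $V-2\sqrt{\pi n}$.

Section 2 shows that circular holes realize this bound. Section 3 states a selection theorem in which both costs appear with a constant close to one. Section 4 gives the decomposition into details. Section 5 builds weights from the data and proves the results of Section 1.3. The selection theorem is proved in Section 6.

## 2. A lower bound based on perforated discs

We prove here the lower bound in (1.2). Set $\rho=n/V$ and $D=V-2\sqrt{\pi n}$, and fix $\varepsilon\in(0,1)$. We may assume that $D\ge\varepsilon V$, since otherwise the trivial bound $\mathcal R(n,V)\geq 0$ is within $\varepsilon V\sqrt{\log\rho}$ of the claim. Note that $V\ge4\pi\rho$ and $n\ge4\pi\rho^2$. Let
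$$a=(1-\varepsilon)\log\rho,\qquad k=\Big\lfloor\frac{(1-\varepsilon)D}{2\sqrt{\pi a}}\Big\rfloor,\qquad J=\Big\lfloor\frac n{4ak}\Big\rfloor .$$
When $\rho\to\infty$ we have $k\to\infty$, $a/n\to0$ and $Je^{-a}\to\infty$, the last because $J\geq\lfloor\rho\sqrt{\pi/(4a)}\rfloor$.

For large $\rho$, an open disc $\Omega$ of area $n+ka$ contains $kJ$ disjoint closed discs of area $a$. Divide them into $k$ groups of $J$ discs. In each group choose one disc, called a hole, uniformly and independently. Let $s$ be the indicator of $\Omega$ minus the holes. Then $\int s=n$ and, for large $\rho$,
$$V(\sqrt s)=2\sqrt{\pi(n+ka)}+2k\sqrt{\pi a}\le2\sqrt{\pi n}+\frac D2\sqrt{\frac an}+(1-\varepsilon)D\le V.$$
We have thus defined a prior on $\mathcal S(n,V)$.

In a given group, the number of discs containing no point of $\boldsymbol X$ is $1+Z$, where $Z$ is binomial with parameters $J-1$ and $e^{-a}$. The posterior distribution of the hole is uniform on these discs. The integral over the group of the posterior variance of $\theta$ is therefore $aZ/(1+Z)$. Since $Z\to\infty$ in probability,
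$$\mathcal R(n,V)\ge\frac{ka}2\,\mathbb E\Big[\frac Z{1+Z}\Big]=\big((1-\varepsilon)^{3/2}-o(1)\big)\frac{D\sqrt{\log\rho}}{4\sqrt\pi}.$$
As $\varepsilon$ is arbitrary, the lower bound follows. ∎

After a translation and a dilation, these intensities are supported in the unit square and bounded by $2n$. Formula (1.2) therefore remains true under these two restrictions. Dropping all support and integrability conditions costs nothing to first order.

## 3. Selection with a leading constant close to one

### 3.1. Some notations

The letters $I$ and $J$ now denote dyadic squares of $\mathbb R^2$, of any side $\ell(I)\in2^{\mathbb Z}$. Each square has one parent and four children. It carries three Haar functions $\psi_{I,p}$, $1\le p\le3$, which have mean zero, are constant on the children of $I$ and satisfy $|\psi_{I,p}|=\mathbb 1_I/\ell(I)$. Together they form an orthonormal basis of $\mathbb L_2$. We set
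$$\beta_{I,p}(f)=\langle f,\psi_{I,p}\rangle,\qquad\mathcal N(f)=\sum_{I,p}\big(\beta_{I,p}^2(f)\wedge1\big).$$
Two squares are *adjacent* if one is the parent of the other, or if they have the same size and a common side. This defines a graph of degree 9, to which connectedness of sets of squares always refers. We write $|A|$ for the cardinality of a finite set or the area of a planar set.

### 3.2. The selection theorem

Let $0<\varepsilon\le1/2$, and let $\boldsymbol X'$ be obtained by keeping each point of $\boldsymbol X$ independently with probability $\varepsilon$. It is a Poisson process with intensity $\varepsilon s$.

**Theorem 3.** *Let $\{u_m,\,m\in\mathcal M\}$ be a countable family in $\mathbb L_2$ and let $\Delta_m(\boldsymbol X')\in[0,+\infty]$ be measurable weights such that*
$$\sum_{m\in\mathcal M}\exp[-\Delta_m(\boldsymbol X')]\le1. \tag{3.1}$$
*There is an estimator $\hat s(\boldsymbol X)$ such that, for all $s\in\mathbb L_1^+$,*
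$$\mathbb E_s\big\|\sqrt{\hat s}-\theta\big\|^2\le(1+4\varepsilon)\,\mathbb E_s\Big[\inf_{m\in\mathcal M}\big\{\|\theta-u_m\|^2+\Delta_m(\boldsymbol X')\big\}\Big]+C(\varepsilon)\big(1+\mathcal N(\theta)\big). \tag{3.2}$$

In contrast with Theorem 1 of [4], the constants in front of the approximation term and of the weight are both close to one. The price is the term $\mathcal N(\theta)$. For $\theta\in BV$ it is at most $CV(\theta)$, which is negligible in (1.2).

## 4. Approximation of functions with bounded variation

This section is devoted to the following deterministic result. The parameter $L$ will be the cost of locating one connected set of squares.

**Proposition 1.** *Let $\theta\in BV$ be nonnegative, $V=V(\theta)$, $D=V-2\sqrt\pi\|\theta\|$, $0<\varepsilon<1$ and $L\ge1$. There exist a finite set $T$ of squares, with $k$ connected components, and a function $u=\sum_{I\in T}\sum_pz_{I,p}\psi_{I,p}$ with integer coefficients, such that*
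$$\|\theta-u\|^2+Lk\le\frac{(D+\varepsilon V)\sqrt L}{2\sqrt\pi}+C(\varepsilon)\big(V+L^{3/2}\big) \tag{4.1}$$
*and*
$$|T|+\sum_{I,p}\log(1+|z_{I,p}|)\le C(\varepsilon)V. \tag{4.2}$$

### 4.1. Decomposition along level curves

An *atom* is a function $a_i\mathbb 1_{G_i}$, where $a_i\ne0$ and $G_i$ is the interior of a smooth Jordan curve $\Gamma_i$ of length $\ell_i$. Its variation is $v_i=|a_i|\ell_i$. The isoperimetric inequality gives
$$|G_i|\le\frac{\ell_i^2}{4\pi},\qquad\|a_i\mathbb 1_{G_i}\|\le\frac{v_i}{2\sqrt\pi}. \tag{4.3}$$

**Lemma 1.** *Every nonnegative $\theta\in BV$ is a limit in $\mathbb L_2$ of finite sums of atoms satisfying $\sum_iv_i\le V(\theta)$.*

*Proof.* Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$, equal to one on the unit disc. The $\mathbb L_2$-norm of the gradient of $\chi(\cdot/R)$ does not depend on $R$. Multiplying $\theta$ by this function therefore increases its variation by at most $C\|\theta\mathbb 1_{\{|x|>R\}}\|$, which tends to zero. After mollification and multiplication by a constant close to one, we may assume that $\theta\in C_c^\infty$.

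Let $U$ be uniform on $(0,1)$ and $g=h\sum_{j\ge0}\mathbb 1_{\{\theta>(j+U)h\}}$. Then $|g-\theta|\le h$, and $g$ vanishes outside the support of $\theta$. By Sard's theorem, almost surely each of the levels $(j+U)h$ is regular. The corresponding level set is then a finite union of disjoint smooth Jordan curves. The indicator of the superlevel set is, almost everywhere, a signed sum of the indicators of their interiors.

Hence $g$ is a finite sum of atoms, and $\mathbb E\sum_iv_i=V(\theta)$ by the coarea formula. It remains to choose a suitable value of $U$ and to let $h\to0$. □

Fix $K\ge4$. We say that two atoms are *neighbours* if $G_i\cap G_j\ne\emptyset$ and $K^{-1}\le\ell_i/\ell_j\le K$. Each atom is its own neighbour.

**Lemma 2.** *Consider a finite family of atoms such that, for each of them, the variations of its neighbours in the family add up to at most $\tau$. Then*
$$\Big\|\sum_ia_i\mathbb 1_{G_i}\Big\|^2\le\Big(1+\frac4K\Big)\frac\tau{4\pi}\sum_iv_i.$$

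*Proof.* Expand the square. By (4.3), the pairs of neighbours contribute at most $(\tau/4\pi)\sum_iv_i$.

For any $x\in\mathbb R^2$ and $r>0$, the atoms with $x\in G_j$ and $r<\ell_j\le2r$ are mutual neighbours, so that their heights $|a_j|$ add up to at most $\tau/r$. Summing over $r=2^qK\ell_i$, $q\ge0$, we get
$$\sum_{j:\,\ell_j>K\ell_i}|a_j|\mathbb 1_{G_j}\le\frac{2\tau}{K\ell_i}.$$
The other pairs therefore contribute at most
$$2\sum_i|a_i|\,|G_i|\,\frac{2\tau}{K\ell_i}\le\frac4K\,\frac\tau{4\pi}\sum_iv_i.\qquad\square$$

### 4.2. The position of the large Haar coefficients

Let $r_i$ be the power of two such that $\ell_i/2<r_i\le\ell_i$. The *roots* of the atom $i$ are the squares of side $r_i$ which meet $\overline{G_i}$. We set $\Phi(x)=x^{3/2}\wedge x^{1/2}$.

**Lemma 3.** *Let $g$ be a finite sum of atoms with $\sum_iv_i\le V$. Then*
$$\sum_{I,p}\Phi\big(|\beta_{I,p}(g)|\big)\le CV. \tag{4.4}$$
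*Moreover, there is a set $T_0$ of at most $CV$ squares which contains every $I$ such that $\max_p|\beta_{I,p}(g)|\ge1$, and each connected component of which contains a root.*

*Proof.* If $\Gamma_i$ does not meet $I$, the atom $i$ is orthogonal to $\psi_{I,p}$. Hence $|\beta_{I,p}(g)|\le b_I+b_I'$, where
$$b_I=\ell(I)\sum_{i:\ r_i\ge\ell(I),\ \Gamma_i\cap I\ne\emptyset}|a_i|,\qquad b'_I=\frac1{\ell(I)}\sum_{i:\ r_i<\ell(I)}|a_i|\,|G_i\cap I|.$$

*Short curves.* If $b'_I>0$, then $I$ strictly contains a root. Let $h(I)\ge1$ be the smallest number of generations between $I$ and such a root. By (4.3),
$$\sum_{I:\,b'_I>0}h(I)\,b'_I\le\sum_i\sum_{h\ge1}h\,\frac{|a_i|\,|G_i|}{2^hr_i}\le V. \tag{4.5}$$

*Long curves.* Number the atoms so that $r_1\ge r_2\ge\cdots$. Set $F_0=0$ and
$$F_i(x,r)=r\sum_{j\le i}|a_j|\exp\big[-\operatorname{dist}(x,\Gamma_j)/r\big].$$
For $i\geq1$, the function $\log F_i(\cdot,r)$ is $r^{-1}$-Lipschitz and $F_i(x,2r)\ge2F_i(x,r)$. Let $\Psi(t)=\Phi(t)/t=\exp[-|\log t|/2]$. These two properties imply
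$$\Psi(F_i(x,r))\le e^{|x-y|/(2r)}\,\Psi(F_i(y,r)),\qquad\sum_{r\in2^{\mathbb Z}}\Psi(F_i(y,r))\le C. \tag{4.6}$$

If $r\le r_i$, the curve $\Gamma_i$ contains an arc of length $r$ starting from its closest point to $x$. With $dy$ denoting arc length, this gives
$$F_i(x,r)-F_{i-1}(x,r)\le e\,|a_i|\int_{\Gamma_i}e^{-|x-y|/r}\,dy .$$
We also have $\Phi(t)-\Phi(t')\le\frac32(t-t')\Psi(t)$ for $0\le t'\le t$, because $\Phi(t')\ge(t'/t)^{3/2}\Phi(t)$.

Now let $I$ have centre $x_I$ and side $r$. Then $b_I\le eF_{i(r)}(x_I,r)$, where $i(r)$ is the number of atoms with $r_i\ge r$. Writing $\Phi(F_{i(r)})$ as a telescoping sum and using the first part of (4.6), we obtain
$$\Phi(b_I)\le C\sum_{i\le i(r)}|a_i|\int_{\Gamma_i}e^{-|x_I-y|/(2r)}\,\Psi(F_i(y,r))\,dy .$$
The sum of $e^{-|x_I-y|/(2r)}$ over the squares of side $r$ is at most $C$. Summing next over $r$, with the second part of (4.6), we get
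$$\sum_I\Phi(b_I)\le C\sum_i|a_i|\ell_i\le CV. \tag{4.7}$$
Since $\Phi(b+b')\le C(\Phi(b)+b')$, inequality (4.4) follows from (4.5) and (4.7).

*Connectedness.* Let $T_0$ consist of the squares with $b_I\ge1/2$ and, for each $I$ with $b'_I\ge1/2$, of a descending path of $h(I)+1$ squares from $I$ to a root. By (4.5) and (4.7), $|T_0|\le CV$.

Suppose that $b_I\ge1/2$ and that $I$ is not a root. All the atoms counted in $b_I$ then satisfy $r_i>\ell(I)$, so that the parent $J$ of $I$ has $b_J\ge2b_I$ and belongs to $T_0$. Since $T_0$ is finite, the successive ancestors of $I$ reach a root without leaving $T_0$. □

By Lemma 1, (4.4) and Fatou's lemma, every nonnegative $\theta\in BV$ satisfies
$$\mathcal N(\theta)\le CV(\theta). \tag{4.8}$$
The bounds (4.4) and (4.8) are forms of the theorem of [6]. The additional information in Lemma 3 is the connection of the large coefficients to the roots.

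### 4.3. Proof of Proposition 1

We may assume that $V>0$. Let $K=7/\varepsilon$ and $\tau=2\sqrt{\pi L}$. By Lemma 1 there is a finite sum of atoms $g$ with $\sum_iv_i\le V$ and $\|\theta-g\|\le\sqrt V$. We remove atoms from this sum in two stages.

1. As long as some remaining atom has remaining neighbours whose variations add up to more than $K\tau$, we remove these neighbours and call them a cluster.
2. We then do the same with $\tau$ in place of $K\tau$.

Write $g=g_1+g_2+g_3$, where $g_1$ and $g_2$ collect the atoms removed at each stage and $g_3$ those which remain. Let $V_1,V_2,V_3$ be the corresponding sums of the $v_i$. The number $k'$ of clusters satisfies
$$k'\le\frac{V_2+V/K}\tau .$$

By Lemma 2,
$$\|g_3\|^2\le\Big(1+\frac4K\Big)\frac{\tau V_3}{4\pi},\qquad\|g_2+g_3\|^2\le\frac{2K\tau V}{4\pi}.$$
By (4.3), $V_1\ge2\sqrt\pi\|g_1\|\ge2\sqrt\pi\|\theta\|-C\sqrt{K\tau V}$. Therefore
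$$V_2+V_3\le D+C\sqrt{K\tau V}. \tag{4.9}$$

Apply Lemma 3 to $g_1+g_2$, and let $z_{I,p}$ be its Haar coefficients rounded towards zero. They vanish outside $T_0$. Since $x^2\wedge1\le\Phi(x)$ and $\log(1+x)\le\sqrt x$, inequality (4.4) gives
$$\|g_1+g_2-u\|^2+\sum_{I,p}\log(1+|z_{I,p}|)\le CV.$$

The roots of the neighbours of an atom $i$ have sides between $r_i/(2K)$ and $2Kr_i$, and they lie in a disc of radius $CKr_i$. The roots of one cluster therefore belong to a connected set of at most $C(\varepsilon)$ squares. Let $T$ be the union of $T_0$ and of these $k'$ sets. It has $k\le k'$ components, and (4.2) holds because $k'\le V$.

Finally $\|\theta-u\|\le\|g_3\|+C\sqrt V$, so that
$$\|\theta-u\|^2\le\Big(1+\frac1K\Big)\|g_3\|^2+CKV\le\frac\tau{4\pi}\Big(V_3+\frac{6V}K\Big)+CKV .$$
Since $\tau/(4\pi)=L/\tau=\sqrt L/(2\sqrt\pi)$, we obtain
$$\|\theta-u\|^2+Lk\le\frac{\sqrt L}{2\sqrt\pi}\,(V_2+V_3+\varepsilon V)+CKV.$$
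Inequality (4.1) follows from (4.9) and $L^{3/4}V^{1/2}\le V+L^{3/2}$. ∎

## 5. Application to intensity estimation

### 5.1. Using the data to locate the coefficients

The components of $T$ may occur at any position and any scale, so deterministic weights cannot give them all the same finite cost. We use the thinned process to draw up a finite list of possible locations.

For an integer $L\ge2$, let $\mathcal L_L$ be the set of squares $I$ such that at least two of the $4^L$ descendants of $I$ of generation $L$ contain a point of $\boldsymbol X'$.

**Lemma 4.** *If $n=\int s$, then $\mathbb E_s|\mathcal L_L|\le Ln$ and*
$$\mathbb E_s\Big[\sum_{I\notin\mathcal L_L}\sum_p\beta^2_{I,p}(\theta)\Big]\le C\varepsilon^{-1}\mathcal N(\theta)+CL4^{-L}n .$$

*Proof.* Call a square branching if at least two of its children contain a point of $\boldsymbol X'$. The number of branching squares is at most the number of points of $\boldsymbol X'$. Each element of $\mathcal L_L$ is an ancestor of order $0,\dots,L-1$ of a branching square. This proves the first claim.

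Set $\alpha_I=\ell(I)^{-1}\int_I\theta$, so that $|\beta_{I,p}(\theta)|\le\alpha_I$. Let $I^*$ be a descendant of $I$ of generation $L$ with maximal $\mu$-measure. We distinguish two types of squares.

Suppose first that $\int_{I^*}\theta\ge\frac12\int_I\theta$. Parseval's identity in the space of functions which are constant on the descendants of generation $L$ gives
$$4^{L-1}\alpha_I^2\le\alpha_{I^*}^2\le\alpha_I^2+\sum_{J\subset I,\ \ell(J)>\ell(I^*)}\ \sum_p\beta_{J,p}^2(\theta).$$
A given $J$ appears for at most $L$ squares $I$. The sum of $\alpha_I^2$ over all the squares of this type is therefore at most $Ln/(4^{L-1}-1)$.

For the other squares, the Cauchy–Schwarz inequality gives $\alpha_I^2\le4\mu(I\setminus I^*)$. Sort the descendants of generation $L$ by decreasing $\mu$-measure and assign them alternately to two groups. Each group has measure at least $\mu(I\setminus I^*)/2\ge\alpha_I^2/8$. If $I\notin\mathcal L_L$, one of the groups contains no point of $\boldsymbol X'$. Hence, with $\beta=\beta_{I,p}(\theta)$,
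$$\beta^2\,\mathbb P_s[I\notin\mathcal L_L]\le2\beta^2e^{-\varepsilon\beta^2/8}\le C\varepsilon^{-1}(\beta^2\wedge1).\qquad\square$$

### 5.2. Proofs of Theorems 1 and 2

Let $0<\varepsilon\le1/2$. An index $m\in\mathcal M$ consists of:

- an integer $L\ge2$;
- a finite set $\mathcal A$ of squares;
- disjoint finite connected sets $T_I\ni I$, for $I\in\mathcal A$, with union $T_m$;
- integers $z_{J,p}$, for $J\in T_m$ and $1\le p\le3$.

We set $u_m=\sum z_{J,p}\psi_{J,p}$. The weight $\Delta_m$ is infinite unless $\mathcal A\subset\mathcal L_L$, in which case
$$\Delta_m=L+\big(L|\mathcal A|+e^{-L}|\mathcal L_L|\big)+|T_m|\log162+\sum_{J\in T_m}\sum_p\log\big[3(1+|z_{J,p}|)^2\big].$$

To check (3.1), we sum successively over the four items in reverse order. First, $\sum_{z\in\mathbb Z}(1+|z|)^{-2}\le3$. Next, a connected set of $j$ squares containing $I$ is the range of a walk of $2(j-1)$ steps from $I$. There are thus at most $81^j$ such sets, and $\sum_{j\ge1}(81/162)^j=1$. Then
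$$\sum_{\mathcal A\subset\mathcal L_L}e^{-L|\mathcal A|}=(1+e^{-L})^{|\mathcal L_L|}\le\exp\big[e^{-L}|\mathcal L_L|\big],$$
and finally $\sum_{L\ge2}e^{-L}\le1$. Let $\hat s$ be the estimator given by Theorem 3.

Given $s$ with $\theta\in BV$, define $n$ and $V$ as in Theorem 2 and set
$$D=V-2\sqrt{\pi n},\qquad\Lambda=\log(e+n/V),\qquad L=\lceil(1+\varepsilon)\Lambda\rceil .$$
Then $Le^{-L}n\le C(\varepsilon)e^{-\Lambda}n\le C(\varepsilon)V$. Moreover $L^{3/2}\le C(V+1)$, because $n/V\le V$ by (1.1).

Take $T$ and $u$ from Proposition 1. Keep only the components of $T$ which meet $\mathcal L_L$, with their coefficients, and form $\mathcal A$ by choosing one square of $\mathcal L_L$ in each of them. This defines an index $m$. By Parseval's identity and (4.2),
$$\|\theta-u_m\|^2\le\|\theta-u\|^2+\sum_{I\notin\mathcal L_L}\sum_p\beta_{I,p}^2(\theta),\qquad\Delta_m\le Lk+L+e^{-L}|\mathcal L_L|+C(\varepsilon)V.$$
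We now use (4.1), Lemma 4, (4.8) and $\sqrt L\le(1+\varepsilon)\sqrt\Lambda+1$. They give
$$\mathbb E_s\Big[\inf_m\big\{\|\theta-u_m\|^2+\Delta_m\big\}\Big]\le\frac{(D+3\varepsilon V)\sqrt\Lambda}{2\sqrt\pi}+C(\varepsilon)(V+1).$$
It follows from (3.2) and (4.8) that
$$2\,\mathbb E_s\big[H^2(s,\hat s)\big]\le\frac{(D+13\varepsilon V)\sqrt\Lambda}{2\sqrt\pi}+C(\varepsilon)(V+1).$$
Replacing $\varepsilon$ by $\varepsilon/13$ proves Theorem 2.

For fixed $n$, the right-hand side of (1.3) increases with $V\ge2\sqrt{\pi n}$, since both $V\sqrt{\log(e+n/V)}$ and $1+\varepsilon-2\sqrt{\pi n}/V$ do. It therefore bounds $\mathcal R(n,V)$. When $n/V\to\infty$ we have $V\to\infty$, so that its last term is $o\big(V\sqrt{\log(n/V)}\big)$. As $\varepsilon$ is arbitrary, this and Section 2 prove Theorem 1. ∎

### 5.3. Density estimation, the unit square and white noise

*Proof of Corollary 1.* For (i), the upper bound follows from (1.3) and $n/V\le V$. The lower bound follows from Theorem 1 with $n=V^2/\log V$.

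For (ii), note that $\mathcal S(t,R\sqrt t)=\{tf:f\in\mathcal F(R)\}$. Let $n_\pm=n\pm n^{2/3}$ and let $N_\pm$ be Poisson variables with means $n_\pm$, independent of the sample. Both $\mathbb P[N_->n]$ and $\mathbb P[N_+<n]$ are $o(1/n)$.

If $N_-\le n$, apply the estimator of Theorem 2 to the first $N_-$ observations and divide by $n_-$. Otherwise return $0$. The risk at $f$ is at most $n_-^{-1}\mathbb E_{n_-f}[H^2(n_-f,\hat s)]+o(1/n)$. Averaging the square root of this estimator over $N_-$ removes the randomization without increasing the risk. Choosing $\varepsilon_n\to0$ so slowly that $C(\varepsilon_n)=o(\sqrt{\log n})$ gives the upper bound for all $R$.

Conversely, an estimator based on $n$ observations can be applied to $n$ points of a Poisson process with intensity $n_+f$, except with probability $o(1/n)$. Its maximal risk is therefore at least $n_+^{-1}\mathcal R(n_+,R\sqrt{n_+})-o(1/n)$, and Theorem 1 concludes the proof. □

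The seminorm $|\cdot|_{BV}$ used in [4] counts only the variation inside the unit square. By the trace inequality (Evans and Gariepy [9], Sections 5.3 and 5.4), the extension of $\theta$ by zero satisfies $V(\theta)\le C(|\theta|_{BV}+\|\theta\|)$. If $s=ns_1$ for a density $s_1$ on the square and $n\ge2$, Theorem 2 with $\varepsilon=1/2$ gives
$$\mathbb E_s\big[n^{-1}H^2(s,\hat s)\big]\le C\big(1+|\sqrt{s_1}|_{BV}\big)\sqrt{\frac{\log n}n}.$$
This is the rate of Section 4.6 of [4], with a universal constant and no $\mathbb L_p$ condition. We do not determine the sharp constant for this interior seminorm.

The usual parallel with white noise, which is a theorem for smooth densities bounded away from zero (Nussbaum [14]), fails on $\mathcal S(n,V)$. Suppose that $\sqrt s$ is observed in Gaussian white noise of any fixed level. Put the uniform prior on $q$ elements of $\mathcal S(n,V)$ supported by disjoint discs. The likelihood ratios of the $q-1$ false hypotheses with respect to pure noise are positive and i.i.d. The posterior probability $P$ of the true one therefore tends to zero in probability when $q\to\infty$. The Bayes risk is $(n/2)(1-\mathbb E[P])$, so that the minimax risk equals $n/2$, the risk of the estimator $0$.

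## 6. Proof of Theorem 3

We shall use twice the inequality
$$a\log(a/b)-a+b\ge\big(\sqrt a-\sqrt b\big)^2,\qquad a,b\ge0, \tag{6.1}$$
which follows from $\log x\ge1-1/x$. In this section risks refer to the loss $\|\hat\theta-\theta\|^2$.

### 6.1. Reduction to Bayes risks

The next lemma is a version of the classical minimax theorem, see Le Cam [13].

**Lemma 5.** *Let $\Theta\subset\mathbb L_2^+$ and $r:\Theta\to[0,+\infty)$. Suppose that every finitely supported prior $\Pi$ on $\Theta$ has Bayes risk at most $\int r\,d\Pi$. Then some estimator with values in $\mathbb L_2^+$ has risk at most $r(\theta)$ at every $\theta\in\Theta$.*

*Proof.* Choose $(\theta_j)$ such that the points $(\theta_j,r(\theta_j))$ are dense in the graph of $r$, and let $Q_j$ be the corresponding distributions of $\boldsymbol X$. The loss is convex. For each $q$, the minimax theorem for finite parameter sets therefore gives an estimator $\hat\theta_q$ with risk at most $r(\theta_j)+1/q$ at $\theta_j$ for all $j\le q$.

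For each $j$, the sequence $(\hat\theta_q)_{q\ge j}$ is bounded in the Hilbert space of $\mathbb L_2$-valued maps which are square integrable for $Q_1+\dots+Q_j$. A diagonal subsequence converges weakly in all these spaces. The limits are consistent and define one estimator $\hat\theta$. By weak lower semicontinuity, its risk at each $\theta_j$ is at most $r(\theta_j)$.

The distribution of $\boldsymbol X$ is a continuous function of $\theta\in\mathbb L_2^+$ for the total variation distance, by (1.6) of [4]. Truncating the loss then shows that the risk of $\hat\theta$ is lower semicontinuous in $\theta$. The bound therefore extends to $\Theta$. We finally replace $\hat\theta$ by its positive part. □

### 6.2. Estimation on a set of small mass

**Lemma 6.** *Let $\theta$ have a finitely supported distribution on $\mathbb L_2^+$. Given $\theta$, let $\boldsymbol Y$ be a Poisson process with intensity $\delta\theta^2$, where $0<\delta\le1$. For every Borel set $A$,*
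$$\mathbb E\int_A\operatorname{Var}\big(\theta(x)\,|\,\boldsymbol Y\big)\,dx\le\delta^2\,\mathbb E[\mu(A)]+C(\delta)\,\mathbb E[1+\mathcal N(\theta)].$$

*Proof. Step 1: a uniform bound on the line.* Let $N$ be a Poisson process with unit intensity on $[0,M]$. For a partition $\mathcal P$ of $[0,M]$ into intervals, set
$$S(\mathcal P)=\sum_{P\in\mathcal P}\Big(\sqrt{N(P)}-\sqrt{\operatorname{length}(P)}\Big)^2.$$
This quantity can only increase when $\mathcal P$ is refined.

Divide $[0,M]$ into $\lceil M\rceil$ cells of length at most one, and let $F$ be the set of cells containing a cut point of $\mathcal P$. Refine $\mathcal P$ by the endpoints of these cells. This shows that $S(\mathcal P)\le S_F$, where $S_F$ is the sum of $N(c)+1$ over the cells $c\in F$ and of the terms of $S$ associated with the maximal runs of other cells.

The variable $S_F$ is a sum of at most $2|F|+1$ independent terms $\xi$, and each of them satisfies $\mathbb E e^{\xi/2}\le4$. For the first kind this is a direct computation. For the second kind, Chernoff's bound and (6.1) give $\mathbb P[\xi\ge t]\le2e^{-t}$.

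Let $\gamma=2\log(128/\delta^2)$ and $\Xi=\max_F(S_F-\gamma|F|)$. Then $\mathbb Ee^{\Xi/2}\le4(1+16e^{-\gamma/2})^{\lceil M\rceil}$. By Jensen's inequality,
$$S(\mathcal P)\le\Xi+\gamma|\mathcal P|\quad\text{for all }\mathcal P,\qquad\mathbb E\,\Xi\le\delta^2M/4+4. \tag{6.2}$$

*Step 2: transfer to the plane.* Discard the null set of points having a dyadic coordinate. Interlacing binary digits in each quadrant, and placing the quadrants one after the other, yields a Borel injection into $\mathbb R$. In the induced order every dyadic square is an interval.

Given $\theta$, the distribution function of $\delta\mu(A\cap\cdot)$ for this order maps the points of $\boldsymbol Y$ in $A$ to a process with unit intensity on $[0,\delta\mu(A)]$. Let $N_A(P)$ be the number of points of $\boldsymbol Y$ in $A\cap P$. Then (6.2) applies, with $M=\delta\mu(A)$, to
$$S_\theta(\mathcal P)=\sum_{P\in\mathcal P}\Big(\sqrt{N_A(P)}-\sqrt{\delta\mu(A\cap P)}\Big)^2$$
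for partitions of the plane into order intervals. We shall only use finitely many such partitions.

*Step 3: comparison with a posterior sample.* Given $\boldsymbol Y$, draw $\theta'$ from the posterior distribution independently of $\theta$. The pair $(\theta',\boldsymbol Y)$ has the same distribution as $(\theta,\boldsymbol Y)$, and the quantity to be bounded is $\frac12\mathbb E\|(\theta-\theta')\mathbb 1_A\|^2$.

Let $u$ be the absolute value of the sum of the Haar terms of $\theta$ with $|\beta_{I,p}(\theta)|>1$. There are at most $\mathcal N(\theta)$ such terms, and $\|\theta-u\|^2\le\mathcal N(\theta)$. Define $u'$ from $\theta'$ in the same way. The functions $u$ and $u'$ are nonnegative and constant on the elements of a partition $\mathcal P$ into at most $8\mathcal N(\theta)+8\mathcal N(\theta')+1$ order intervals. Consequently
$$\|(u-u')\mathbb 1_A\|^2=\sum_{P\in\mathcal P}\big(\|u\mathbb 1_{A\cap P}\|-\|u'\mathbb 1_{A\cap P}\|\big)^2 .$$
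Moreover $\big|\,\|u\mathbb 1_{A\cap P}\|-\sqrt{\mu(A\cap P)}\,\big|\le\|(\theta-u)\mathbb 1_P\|$, and likewise for $u'$. The triangle inequality gives
$$\|(\theta-\theta')\mathbb 1_A\|\le2\|\theta-u\|+2\|\theta'-u'\|+\sqrt{S_\theta(\mathcal P)/\delta}+\sqrt{S_{\theta'}(\mathcal P)/\delta}.$$
We square, take expectations and apply (6.2) to both $(\theta,\boldsymbol Y)$ and $(\theta',\boldsymbol Y)$. This gives
$$\tfrac12\,\mathbb E\|(\theta-\theta')\mathbb 1_A\|^2\le16\,\mathbb E[\mathcal N(\theta)]+\frac4\delta\Big(\frac{\delta^3}4\,\mathbb E[\mu(A)]+4+\gamma\,\mathbb E|\mathcal P|\Big),$$
which is the required bound. □

### 6.3. End of the proof

By Lemma 5, it suffices to bound the Bayes risk $\mathcal B$ of a prior supported by finitely many points at which the right-hand side of (3.2) is finite. Expectations now include the prior.

Given $\theta$, let $\{(X_i,t_i)\}$ be a Poisson process on $\mathbb R^2\times(0,+\infty)$ with intensity $\theta^2(x)$. We realize $\boldsymbol X$ as $\{X_i:t_i\le1\}$ and $\boldsymbol X'$ as $\{X_i:t_i\le\varepsilon\}$. Let $\mathcal F_t$ be generated by the pairs with $t_i\le t$. The posterior distribution given $\mathcal F_1$ depends only on $\boldsymbol X$.

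By (3.1), the infimum in (3.2) is almost surely attained. Let $W=W(\theta,\boldsymbol X')$ be the first minimizer in an enumeration of $\mathcal M$, and let $B=\mathbb E\|\theta-u_W\|^2$. For $t\ge\varepsilon$, let $\mathcal G_t$ be generated by $\mathcal F_t$ and $W$. Define, pointwise on $\mathbb R^2$,
$$c_t=\sqrt{\mathbb E[\theta^2|\mathcal F_t]},\qquad w_t=\sqrt{\mathbb E[\theta^2|\mathcal G_t]},\qquad y_t=\mathbb E[\theta|\mathcal G_t],\qquad\sigma_t^2=w_t^2-y_t^2 .$$
The function $M(t)=\mathbb E\int\sigma_t^2=\mathbb E\|\theta-y_t\|^2$ is nonincreasing. It is at most $B$, because $u_W$ is $\mathcal G_t$-measurable. For $\varepsilon\le t\le1$,
$$\begin{aligned}\mathcal B&\le\mathbb E\|\theta-c_t\|^2=M(t)+\mathbb E\|y_t-c_t\|^2\\&\le B+(1+\varepsilon)\,\mathbb E\|w_t-c_t\|^2+(1+\varepsilon^{-1})\,\mathbb E\|w_t-y_t\|^2 .\end{aligned} \tag{6.3}$$
We bound the integrals over $t$ of the last two terms.

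*The information term.* Let $p_t$ be the value of $\mathbb P[W=m|\mathcal F_t]$ at $m=W$. Given $\mathcal F_\varepsilon$, the variable $W$ is a function of $\theta$. By Bayes' formula, $p_t$ is multiplied by $(w^2_{t_i-}/c^2_{t_i-})(X_i)$ at each arrival time $t_i>\varepsilon$. Between these times its logarithmic derivative is $-\int(w_t^2-c_t^2)$. Hence
$$\log p_1-\log p_\varepsilon=\sum_{\varepsilon<t_i\le1}\log\frac{w^2_{t_i-}}{c^2_{t_i-}}(X_i)-\int_\varepsilon^1\!\!\int(w_t^2-c_t^2)\,dx\,dt .$$

After time $\varepsilon$, the process has intensity $w_{t-}^2$ in the filtration $(\mathcal G_t)$. The negative part of the sum is integrable, since $w^2\log(w^2/c^2)\ge-c^2$. We may therefore take expectations. With (6.1) and $p_1\le1$, we get
$$\int_\varepsilon^1\mathbb E\|w_t-c_t\|^2dt\le\mathbb E\int_\varepsilon^1\!\!\int\Big(w_t^2\log\frac{w_t^2}{c_t^2}-w_t^2+c_t^2\Big)dx\,dt\le\mathbb E[-\log p_\varepsilon]\le\mathbb E[\Delta_W]. \tag{6.4}$$
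The last inequality follows from (3.1) and Jensen's inequality, conditionally on $\mathcal F_\varepsilon$.

*The gap between $w_t$ and $y_t$.* Let $\delta=\varepsilon^2/3$ and $A_t=\{x:\sigma_t^2(x)>\delta w_t^2(x)\}$. We have $(w_t-y_t)^2\le\sigma_t^2$ everywhere. Outside $A_t$ we have $(w_t-y_t)^2\le\delta\sigma_t^2$, because $w_t(w_t-y_t)\le\sigma_t^2$. Thus
$$\mathbb E\|w_t-y_t\|^2\le\delta B+\mathbb E\int_{A_t}\sigma_t^2 .$$
Since $A_t$ is determined by $\mathcal G_t$,
$$\mathbb E\int_{A_t}\sigma_t^2=\mathbb E\int_{A_t}\sigma_{t+\delta}^2+\mathbb E\int_{A_t}(y_{t+\delta}-y_t)^2\le\mathbb E\int_{A_t}\sigma_{t+\delta}^2+M(t)-M(t+\delta),$$
and
$$\mathbb E[\mu(A_t)]=\mathbb E\int_{A_t}w_t^2\le B/\delta .$$

Given $\mathcal G_t$ and $\theta$, the points arriving during $(t,t+\delta]$ form a Poisson process with intensity $\delta\theta^2$. Applying Lemma 6 conditionally on $\mathcal G_t$, we obtain
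$$\mathbb E\int_{A_t}\sigma^2_{t+\delta}\le\delta B+C(\delta)\,\mathbb E[1+\mathcal N(\theta)].$$
Finally $\int_\varepsilon^1[M(t)-M(t+\delta)]\,dt\le\delta B$. Altogether,
$$\int_\varepsilon^1\mathbb E\|w_t-y_t\|^2dt\le\varepsilon^2B+C(\varepsilon)\,\mathbb E[1+\mathcal N(\theta)]. \tag{6.5}$$

We integrate (6.3) over $[\varepsilon,1]$ and insert (6.4) and (6.5). Since $1-\varepsilon+(1+\varepsilon^{-1})\varepsilon^2\le1+\varepsilon$, this gives
$$(1-\varepsilon)\,\mathcal B\le(1+\varepsilon)\big(B+\mathbb E[\Delta_W]\big)+C(\varepsilon)\,\mathbb E[1+\mathcal N(\theta)].$$
As $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$, the Bayes risk is at most the prior mean of the right-hand side of (3.2). Lemma 5 completes the proof. ∎
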